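# Customized Coverage Instrumentation with Frequency Costs: A Logarithmic Approximation for Reducible Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customized coverage probing asks for a cheapest set of one-bit probes that reveals which of $k$ desired blocks a run has executed. We study it under three assumptions common in compilers: the control flow graph is reducible, every arc may be probed, and costs are execution frequencies. Under these assumptions, one minimum cut, one Gomory–Hu tree and one spanning tree give a plan within a factor $2\ln k+8$ of optimal, for any desired set and any set of exits. The same plan is within $4w+10$ of optimal on graphs of treewidth $w$, and within $O(\log k)$ of the linear relaxation of the set-covering formulation. The algorithm is deterministic and takes almost-linear time for polynomially bounded frequencies. Unless NP has randomized quasi-polynomial algorithms, some positive power of $\log k$ is unavoidable. If any one assumption is dropped, no polynomial-time algorithm achieves ratio $2^{\log^{1-\varepsilon}n}$ unless NP $\subseteq$ ZPP.

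**Keywords:** program coverage • approximation algorithms • set covering • flow conservation

## 1. Introduction

A probe in a deployed program costs time whenever control reaches it. Instrumentation tools therefore observe a few program points and infer the rest from the control flow graph (CFG).

For probes that count, the classical method is to measure only the arcs outside a spanning tree (Knuth and Stevenson 1973, Ball and Larus 1994). Probes that record one bit are cheaper to run and harder to place. Ohmann et al. (2016) formulated their placement as the *customized coverage probing problem* and proved it NP-hard. Michini et al. (2024) solve it exactly as a set-covering problem with exponentially many constraints. On a graph with $n$ nodes and $m$ arcs, their bound for checking one candidate plan is $O(n^3m)$, and some of their compilations exceed three hours. The heuristics they compare against carry no guarantee.

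Both papers allow arbitrary costs in their theory and use estimated execution frequencies in their experiments. Frequencies obey conservation of flow, and we show that this changes the approximability of the problem. For reducible graphs with probes on arcs, it makes a spanning-tree method nearly optimal for bits.

Let $H_k=1+\frac12+\dots+\frac1k$. Our contributions are as follows.

- For reducible CFGs with arc probes and frequency costs, we give a $(2H_k+6)$-approximation. It runs in $m^{1+o(1)}$ time for polynomially bounded costs. Its ratio is also at most $4w+10$, where $w$ is the treewidth, although it computes no tree decomposition (Theorem 3).
- Under the same assumptions, the formulation of Michini et al. has integrality gap at most $8H_k+10$ (Theorem 3).
- For program tracing with arc probes and frequency costs, we obtain a logarithmic ratio on all CFGs. This includes a guarantee for the spanning-tree heuristic of Ball and Larus (Corollary 1).
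- Under the three assumptions, no constant ratio is possible unless NP $\subseteq$ BPP. A stronger complexity assumption excludes a power of the logarithm (Theorem 4).
- Each of the three assumptions is needed for a polylogarithmic ratio, unless NP $\subseteq$ ZPP (Theorem 5).

Section 2 defines the problem and reviews earlier work. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem and Background

### 2.1. Input

An instance consists of a digraph $G=(V,E)$, an entry $s$ of in-degree zero, exits $T\subseteq V$, a set $D$ of $k\ge1$ desired nodes, and costs. Paths may repeat nodes. A *run* is a path from $s$ to $T$, and every node lies on some run. Taking $T=V$ models a program that may crash anywhere.

A node $u$ *dominates* $v$ if every path from $s$ to $v$ contains $u$. It does so *strictly* if $u\ne v$. It *postdominates* $v$ if every path from $v$ to $T$ contains $u$. The nearest strict dominator of $v$ is $\operatorname{idom}(v)$.

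**Assumption 1.** $G$ is *reducible*: every closed path contains a node that dominates all its nodes (Hecht and Ullman 1974).

Thus each strong component has a *header* that dominates it and receives all arcs entering it.

**Assumption 2.** Every node and every arc may be probed.

In the model of Michini et al., this means subdividing each arc by an empty block and making all blocks instrumentable.

**Assumption 3.** The arc costs $c_e$ are positive integers forming a *profile*. That is, for $v\ne s$ the excess
$$\tau(v)=c(\delta^-(v))-c(\delta^+(v))$$
of inflow over outflow is nonnegative, and it is zero outside $T$. A node $v\neq s$ costs $c(\delta^-(v))$.

Traversal counts from a collection of runs satisfy these conservation conditions, as do expected counts under branch probabilities. Probing $s$ gives no information.

### 2.2. Problem Definition

**Definition 1.** A set $C$ of probes is a *coverage set* if any two runs that have the same last node and contain the same elements of $C$ also contain the same elements of $D$.

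Let OPT be the least cost of a coverage set. The linear relaxation of the formulation of Michini et al. is
$$\mathrm{LP}=\min\{c\cdot x:\ x\ge0,\ x(P\,\Delta\,Q)\ge1\}.$$
Here $P,Q$ range over pairs of runs, viewed as sets, that have the same last node and differ on $D$.

A node probe can be replaced by probes on all entering arcs, at the same cost and with no loss of information. The same holds fractionally, so we consider only arc probes.

If a set $W$ meets every coverage set, its complement is not a coverage set. Hence $W$ contains some $P\,\Delta\,Q$, and every feasible $x$ satisfies
$$x(W)\ge1. \tag{1}$$

### 2.3. Examples

Counters determine the count of an arc when that arc is a bridge of the undirected graph of unprobed arcs. Bits behave differently in two ways.

**Example 1.** Take a butterfly network with $L+1$ levels of $2^L$ nodes and unit arc costs, and put a desired node on each of its arcs. Join $s$ to the first level, and the last level to a single exit, by arcs of cost 2. Paths within the butterfly are determined by their ends. Probing the outer arcs therefore suffices, at cost $4\cdot2^L$. Destroying all undirected cycles costs at least $(L-1)2^L$.

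**Example 2.** Take the arcs $sh,\ hu,\ uh,\ ht,\ ud,\ dt$, with $D=\{d\}$ and $T=\{t\}$. Counters on $hu$ and $uh$ determine the count of $d$. Bits on these arcs confuse the runs $\langle s,h,u,h,t\rangle$ and $\langle s,h,u,h,u,d,t\rangle$.

We will show that the logarithmic saving in Example 1 is the largest possible under a profile, and that reducibility lets us repair the failure in Example 2.

### 2.4. Previous Solution Approaches

We know of no published approximation guarantee for customized coverage probing. Maheshwari (1976) proved that distinguishing all paths of an acyclic graph with the fewest markers is NP-hard. Ball and Larus (1994) proposed a maximum spanning tree as a heuristic for the corresponding tracing problem. Bilò et al. (2020) obtained ratios of about $\sqrt n$ for related problems of tracking shortest paths.

Chen et al. (2022) solve a different coverage problem exactly in linear time. In their problem, all blocks are desired, costs are uniform, and bits accumulate over many runs. Al Mamun et al. (2026) prove APX-hardness of counter placement. They also show that, with frequency costs, a spanning tree is within a factor 2 of the best placement of counters for all block counts. Our benchmark, the best placement of bits, can be much cheaper, as Example 1 shows.

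Our proofs borrow several ideas.

- Merging blocks by dominance is due to Agrawal (1994). Inferring a block from its successors or predecessors appears in Chen et al. (2022).
- Theorem 2 uses the random-order clustering of Călinescu et al. (2005). Ene et al. (2016) used low-radius clusterings of balanced digraphs for routing.
- The factor 2 in Lemma 5 is that of Even et al. (2000) for subset feedback edge set. We obtain it from a Gomory–Hu tree, in the spirit of Saran and Vazirani (1995).
- Lemma 7 combines multicut gadgets in the style of Chuzhoy and Khanna (2009) with a random high-girth construction, as in Guruswami and Lee (2017).

## 3. Approach

Assumptions 1–3 hold in this section unless stated otherwise.

### 3.1. Normal Form

While some desired node $d\ne s$ postdominates $\operatorname{idom}(d)$, replace it in $D$ by $\operatorname{idom}(d)$. The two nodes lie on the same runs. Then discard $s$ from $D$. Now every strict dominator of a desired node $d$ can reach $T$ avoiding $d$: it reaches $\operatorname{idom}(d)$ along a simple path from $s$, and $\operatorname{idom}(d)$ reaches $T$ avoiding $d$.

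Next, split each desired node into two nodes $p,q$ joined by an arc $(p,q)$. Entering arcs whose tails the old node does not dominate go to $p$. All other incident arcs, and membership in $T$, go to $q$. The new arc costs $c(\delta^-(p))$.

A run visits the old node exactly when it uses the new arc. Splitting preserves reducibility and the profile property. A probe on $(p,q)$ can be moved to the arcs entering $p$, so OPT and LP are unchanged. From now on, $D$ is the set of these node-disjoint *desired arcs*.

For $d=(p,q)\in D$, let $A_d$ be the set of nodes reachable from $s$ avoiding $d$. Let $B_d$ be the set of nodes that can reach $T$ avoiding $d$. The construction gives three properties.

- **(N1)** The only arc leaving $p$ is $d$, and $p\notin T$. Moreover, $p\in A_d\setminus B_d$ and $q\notin A_d$.
- **(N2)** Every closed path through $d$ contains a strict dominator of $p$.
- **(N3)** Every strict dominator of $p$ lies in $A_d\cap B_d$.

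Property (N2) follows from reducibility, because $p$ dominates none of its predecessors.

### 3.2. The Algorithm

The algorithm treats the inside of strong components and the flow between them separately.

**Inside components.** Call $d=(p,q)\in D$ *cyclic* if it lies within a strong component $K$. The header of $K$ then lies in $B_d$, by (N2) and (N3).

**Definition 2.** An *approach* to a cyclic arc $d$ is a path in $K$ that starts in $B_d$ and ends with $d$. An *escape* is a path in $K$ that starts with $d$ and ends in $A_d$. A set of arcs *seals* $d$ if it meets every approach or meets every escape.

Every approach contains a *trimmed* approach, in which only the first node before $d$ lies in $B_d$. Every escape contains a trimmed escape, in which only the last node after $d$ lies in $A_d$. A run that uses any arc of a trimmed approach or escape must use $d$.

An arc $(u,v)$ inside $K$ is *opening* if $u\in B_d$ and $v\notin B_d$ for some desired $d$ in $K$. It is *closing* if $u\notin A_d$ and $v\in A_d$ for some such $d$. By (N1), desired arcs are neither. A *leak* is a path inside a component that begins with an opening arc, contains a desired arc, and ends with a closing arc.

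The *leak network* has a source $\sigma$, a sink $\theta$, and two nodes $v_0,v_1$ for each $v\in V$. Each arc $e=(u,v)$ inside a component has a lower copy $(u_0,v_0)$ and an upper copy $(u_1,v_1)$, both of capacity $c_e$. We make three modifications:

- The lower copy of an opening arc starts at $\sigma$.
- The lower copy of a desired arc ends at $v_1$.
- The upper copy of a closing arc ends at $\theta$.

**Between components.** The *skeleton* $\hat G$ has node set $V$ and two kinds of arcs. Its *cross arcs* are the arcs of $G$ between strong components, with their original costs. Its *tree arcs* are the pairs $(\operatorname{idom}(v),v)$ for all nonheaders $v$. Each component is thus replaced by its dominator tree.

The cost of a tree arc is the total cost of the cross arcs leaving the subtree below it, plus the sum of $\tau$ over that subtree. The skeleton is acyclic, and its costs $\hat c$ form a nonnegative profile. By (N1), every desired arc is an arc of $\hat G$.

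**Definition 3.** A set $S$ of arcs is *bridging* if every desired arc outside $S$ is a bridge of the undirected graph left after deleting $S$.

**Algorithm 1.**

1. Put the instance in normal form.
2. Compute a minimum $\sigma$–$\theta$ cut in the leak network. Let $C_1$ be the set of arcs of $G$ with a copy in the cut.
3. Let $J$ be the undirected graph $\hat G-D$. Compute a Gomory–Hu tree $\mathcal T$ of $J$.
4. Compute a maximum-weight spanning tree $F$ of the multigraph $\mathcal T+D$, giving each $d\in D$ weight $\hat c_d$.
5. Let $S$ consist of $D\setminus F$ and the edges of $J$ that join different components of $\mathcal T\cap F$.
6. Replace each tree arc of $S$ by the cross arcs leaving the subtree below it. Call the resulting set $C_2$.
7. Return $C_1\cup C_2$, moving any probe on a desired arc to the arcs entering its tail.

Recall that $\mathcal T$ is a weighted tree on $V$. Deleting any edge $uv$ of $\mathcal T$ defines a minimum $u$–$v$ cut of $J$, whose capacity is the weight of that edge (Gomory and Hu 1961). Note also that $c(C_2)\le\hat c(S)$.

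### 3.3. Proof of Algorithm Correctness

**Lemma 1.** *Every coverage set seals every cyclic desired arc.*

**Proof.** Suppose $d=(p,q)$ has an unprobed trimmed approach $X\circ d$ starting at $\alpha$, and an unprobed trimmed escape $d\circ Y$ ending at $\beta$. We first find a path from $\beta$ to $\alpha$ that avoids $d$.

Let $Z$ be a simple path from $s$ to $\alpha$. Every strict dominator of $p$ lies on $Z\circ X$. By (N3), none lies on $X$ after $\alpha$, so all lie on $Z$.

The path $Z$ avoids $d$. Otherwise its suffix from $p$, followed by $X$, is a closed path through $d$. By (N2), that suffix contains a strict dominator of $p$. This node also precedes $p$ on $Z$, contradicting simplicity.

Let $Z'$ be a simple path from $\beta$ to $p$. It avoids $d$. The closed path $d\circ Y\circ Z'$ contains a strict dominator $h$ of $p$. Since $h\in A_d$, it lies on $Z'$. Following $Z'$ to $h$ and then $Z$ to $\alpha$ gives a path $W$ from $\beta$ to $\alpha$ avoiding $d$.

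Because $\beta\in A_d$ and $\alpha\in B_d$, the path $W$ extends to a run avoiding $d$. Insert $X\circ d\circ Y\circ W$ into this run at $\alpha$. The new run contains $d$ and has the same probes and last node, a contradiction. □

**Lemma 2.** *A set seals all cyclic desired arcs if and only if it meets every leak. The set $C_1$ has this property, and $c(C_1)\le2\,\mathrm{LP}$.*

**Proof.** By (N1), an approach contains an opening arc and an escape contains a closing arc. An unsealed arc therefore yields an unprobed leak.

Conversely, let $d_1,\dots,d_r$ be the desired arcs along an unprobed leak, with repetitions, and suppose all are sealed. Let the first arc $(u,v)$ of the leak be opening for $d$. We claim that $u\in B_{d_1}$. This is clear if $d=d_1$. Otherwise, take a path from $u$ to $T$ avoiding $d$. If it used $d_1$, then $v$ could follow the leak to $d_1$ and continue to $T$ avoiding $d$, contrary to $v\notin B_d$. Thus $d_1$ has an unprobed approach. Symmetrically, $d_r$ has an unprobed escape.

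Suppose $i<r$ and $d_i$ has an unprobed approach. Then it has no unprobed escape, so the tail of $d_{i+1}$ is outside $A_{d_i}$. The head of $d_i$ therefore strictly dominates this tail, and lies in $B_{d_{i+1}}$ by (N3). Hence $d_{i+1}$ has an unprobed approach. By induction $d_r$ has one too, contradicting that it is sealed.

Every $\sigma$–$\theta$ path projects to a leak. Every leak also contains such a projection: start at the last opening arc before its first desired arc, and stop at the first closing arc after that desired arc. So $C_1$ meets every leak.

Finally, Lemma 1 and the equivalence show that each leak meets every coverage set. Give both copies of each arc $e$ length $x_e$, where $x$ is optimal for the relaxation. By (1), the distance from $\sigma$ to $\theta$ is at least 1. The minimum cut is therefore at most $2\,c\cdot x$. □

**Theorem 1.** *Algorithm 1 returns a coverage set.*

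**Proof.** The set $S$ is bridging. Indeed, the remaining edges of $J$ lie within components of $\mathcal T\cap F$, and the remaining desired arcs form a tree on these components.

Suppose runs $P,Q$ have the same last node and agree on $C_1\cup C_2$, but $d\in P\setminus Q$ for some $d\in D$. In each component that a run visits, replace its portion by the tree path from the header to the last node visited there. This gives paths $\hat P,\hat Q$ in $\hat G$.

Such a path uses a tree arc exactly when it ends in the subtree below that arc or leaves the subtree by a cross arc. Hence $\hat P$ and $\hat Q$ agree on $S$. Their symmetric difference avoids $S$ and has even degree at every node, so it contains no bridge of $\hat G-S$. They therefore agree on $d$.

This is a contradiction if $d$ is a cross arc, so let $d$ be cyclic in $K$. If $d\in\hat Q$, its head dominates a node of $Q$, and (N1) gives $d\in Q$. Thus $d\notin\hat Q$, and so $d\notin\hat P$. The last node of $P$ in $K$ consequently lies in $A_d$. Its first node in $K$ is the header, which lies in $B_d$.

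So $P$ contains a trimmed approach and a trimmed escape. By Lemma 2, one of their arcs is probed. That arc lies on $Q$, which forces $d\in Q$, a contradiction. □

### 3.4. Proof of the Cost Bound

We first transfer a solution of the relaxation to the skeleton. Call nonnegative arc lengths *distinguishing* if any two paths with the same ends that differ on some desired arc have total length at least 1.

**Lemma 3.** *For each feasible $x$, there are distinguishing lengths $\hat x$ on $\hat G$ with $\hat c\cdot\hat x\le c\cdot x$. They are integral if $x$ is.*

**Proof.** Let $f(u)$ be the $x$-distance to $u$ from the header of its component. Set $\hat x=0$ on tree arcs, and $\hat x_e=x_e+f(u)$ on each cross arc $e=(u,v)$. In a component $K$, conservation gives
$$\sum_{e=(u,v)\text{ in }K}c_ex_e\ \ge\sum_{e=(u,v)\text{ in }K}c_e\bigl(f(v)-f(u)\bigr)\ \ge\sum_{e=(u,v)\text{ leaving }K}c_ef(u).$$
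The second inequality holds because $\tau\ge0$ and all flow enters at the header, where $f=0$. This proves the cost bound.

Let $\hat P,\hat Q$ have the same ends, with $d\in\hat P\setminus\hat Q$ desired. Their ends lie in different components, since tree paths are unique. Extend both backward to the header $a$ of their first component. Remove their common final tree segment, so that both end at a header $b$. Now replace each tree segment by a shortest path of $G$. The resulting paths $P,Q$ have the same lengths as $\hat P,\hat Q$, and $d\in P$.

Suppose $d\notin Q$. Attach to both paths a simple path from $s$ to $a$ and a path from $b$ to $T$. These avoid $d$, by the acyclic order of components. The constraint for the two resulting runs gives $x(P\cup Q)\ge1$.

Suppose instead that $d\in Q$. Then $d$ is cyclic. Since $d\notin\hat Q$, the path $Q$ goes from the header of its component through $d$ to a node of $A_d$. It contains an approach and an escape, so Lemma 1 and (1) give $x(Q)\ge1$. □

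The next theorem is the central step. It turns a condition on pairs of directed paths into a condition on all undirected cycles.

**Theorem 2.** *Let a digraph, not necessarily reducible, have a nonnegative profile $c$, at most $k$ desired arcs, and distinguishing lengths $x$. It has a bridging set of cost at most $4(H_k+1)\,c\cdot x$. If $x$ is integral, it has one of cost at most $(H_k+2)\,c\cdot x$.*

**Proof.** Call $s$ and the tails of the desired arcs *centers*. Order them uniformly at random, subject to $s$ being first. For a set $U$ of centers, let $\operatorname{first}(U)$ be its first element, or $\bot$ if $U$ is empty. Put $\varphi(U)=H_k+1$ if $s\in U$, and $\varphi(U)=H_{|U|}$ otherwise, with $H_0=0$. For $U\subseteq U'$,
$$\Pr[\operatorname{first}(U)\ne\operatorname{first}(U')]\le\varphi(U')-\varphi(U). \tag{2}$$
This is immediate if $s\in U'$ or $U'=\emptyset$. Otherwise the probability is $1-|U|/|U'|$, which is at most $H_{|U'|}-H_{|U|}$.

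Let $U_r(v)$ be the set of centers whose distance to $v$ is at most $r$, and write $\varphi_r(v)=\varphi(U_r(v))$. Fix $r\in[0,\frac12)$. For an arc $e=(u,v)$, we have
$$U_{r-x_e}(u)\subseteq U_r(u)\cap U_r(v).$$
Put $e$ in $S$ unless $\operatorname{first}$ takes the same value on these three sets.

*The set $S$ is bridging.* Let $d=(p,q)\notin S$ be desired, and consider its undirected component after deleting $S$. All nodes $v$ in it have the same value $z=\operatorname{first}(U_r(v))$. Since $p$ is a center, $z\ne\bot$. Fix a simple shortest path from $z$ to each such $v$, and let $\pi(v)\in\{0,1\}$ indicate whether it uses $d$.

For a remaining arc $e=(u,v)$ of this component, the path to $u$ followed by $e$ has length at most $r$. So does the path to $v$. As $2r<1$, they agree on $d$. Thus $\pi(u)=\pi(v)$ for $e\ne d$, and $\pi(q)=1$. A simple path ending at $p$ cannot use $d$, so $\pi(p)=0$. Hence $d$ is a bridge.

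*The cost of $S$.* Applying (2) twice gives
$$\Pr[e\in S]\le2\bigl(\varphi_r(u)-\varphi_{r-x_e}(u)\bigr)+\bigl(\varphi_r(v)-\varphi_r(u)\bigr). \tag{3}$$
The last term can be large even when $x_e=0$. Conservation cancels it in the total, because $\varphi_r$ is largest at $s$:
$$\sum_{e=(u,v)}c_e\bigl(\varphi_r(v)-\varphi_r(u)\bigr)=\sum_{t\ne s}\tau(t)\bigl(\varphi_r(t)-\varphi_r(s)\bigr)\le0. \tag{4}$$

The function $r\mapsto\varphi_r(u)$ is nondecreasing on the real line, with values in $[0,H_k+1]$. Therefore
$$\int_0^{1/2}\bigl(\varphi_r(u)-\varphi_{r-x_e}(u)\bigr)\,dr\le(H_k+1)x_e.$$
Choose $r$ uniformly in $[0,\frac12)$. By (3) and (4), the expected cost is at most $4(H_k+1)\,c\cdot x$.

If $x$ is integral, take $r=0$. Then
$$\Pr[e\in S]\le(H_k+2)x_e+\varphi_0(v)-\varphi_0(u).$$
For $x_e=0$ this is (3), and for $x_e\ge1$ the right side is at least 1. Summing and using (4) proves the second bound. □

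**Lemma 4.** *If the undirected graph underlying the original CFG has treewidth $w$, then $\hat G$ has a bridging set of cost at most $(2w+4)\,\mathrm{OPT}$.*

**Proof.** Apply Lemma 3 to the indicator of an optimal set of original arcs. Each strong component of the original CFG becomes an out-tree of zero-length arcs in $\hat G$, entered only at its root. Call these trees *units*. Contracting them gives an acyclic digraph of treewidth at most $w$.

Take an elimination order of this contracted graph without $s$, and append $s$ as the largest unit. Then, for each unit $u$, the connected component of $u$ among the units not larger than $u$ has at most $w+1$ outside neighbors.

Using only zero-length arcs, let $i(v)$ be the largest unit that reaches the unit $v$, and $o(v)$ the largest unit reachable from $v$. Label $v$ by $(\mathrm{in},i(v))$ if $i(v)\ge o(v)$, and by $(\mathrm{out},o(v))$ otherwise. Let $S$ consist of the arcs of positive length and the arcs between differently labeled units.

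Fix $d\in D$. Let $[a,b]\in\{0,1\}$ indicate whether the zero-length paths from $a$ to $b$ use $d$. This is well defined whenever such paths exist. For a node $a$, let $\rho$ be the root of its unit and $z$ the root of the unit named in its label. Set $\pi(a)=[z,a]$ for an in-label, and $\pi(a)=[\rho,a]-[\rho,z]$ for an out-label. Along arcs outside $S$, the value $\pi$ increases by 1 on $d$ and is otherwise constant. So $S$ is bridging.

Along a zero-length path, $i$ is nondecreasing and $o$ is nonincreasing, so a label never returns once left. Let $u$ be the largest unit on the path. Every label on the path names a unit at least as large as $u$. If $o(v)>u$, then $o(v)=o(b)$ for one of the $w+1$ outside neighbors $b$ above, and likewise for $i$. The path thus has at most $2(w+2)$ labels and at most $2w+3$ changes of label. If it starts at $s$, it has no change.

Decompose the profile into weighted paths from $s$, and cut these at the arcs of positive length. The pieces not starting at $s$ have total weight equal to the cost of those arcs, which is at most OPT. Hence $\hat c(S)\le\mathrm{OPT}+(2w+3)\,\mathrm{OPT}$. □

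**Lemma 5.** *The set $S$ computed in Steps 3–5 costs at most twice as much as any bridging set $S^*$.*

**Proof.** Each edge of $S\cap J$ crosses the cut defined by some edge of $\mathcal T\setminus F$. So $\hat c(S)$ is at most the weight of $(\mathcal T+D)\setminus F$. By the greedy property of $F$, this weight equals $\int_0^\infty\nu(\lambda)\,d\lambda$. Here $\nu(\lambda)$ is the least number of deletions that turns the edges of weight at least $\lambda$ into a forest.

Let $V_1,\dots,V_\ell$ be the components of $J-S^*$. The arcs of $D\setminus S^*$ form a forest on these components. Call $V_i$ *heavy* if its boundary in $J$ costs at least $\lambda$, and let $h(\lambda)$ count the heavy components. An edge of $\mathcal T$ of weight at least $\lambda$ can join two components only if both are heavy.

Merge the heavy components into one class, leaving each other component as its own class. Deleting at most $h(\lambda)$ arcs of $D\setminus S^*$ restores a forest on the classes. The edges of $\mathcal T$ of weight at least $\lambda$ form a forest within the classes, so the union is a forest. Thus
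$$\nu(\lambda)\le h(\lambda)+|\{d\in D\cap S^*:\hat c_d\ge\lambda\}|.$$
Integration gives $\hat c(S)\le\sum_i\hat c(\delta_J(V_i))+\hat c(D\cap S^*)\le2\hat c(S^*)$. □

Together, these bounds give the main result.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 returns a coverage set of cost at most*
$$\min\{(2H_k+6)\,\mathrm{OPT},\ \ (4w+10)\,\mathrm{OPT},\ \ (8H_k+10)\,\mathrm{LP}\}.$$
*It runs in deterministic polynomial time, and in $m^{1+o(1)}$ time if the costs are polynomially bounded.*

**Proof.** Theorem 1 gives feasibility. By Lemmas 2 and 5, the cost is at most $2\,\mathrm{LP}$ plus twice the least cost of a bridging set in $\hat G$. Apply Lemma 3 and Theorem 2 to integral and fractional optima for the first and third bounds. Lemma 4 gives the second.

Dominator trees, postdominator trees and strong components take near-linear time. The normal form and the skeleton are obtained by traversing these trees. To test whether $(u,v)$ is closing, it suffices to check the nearest desired arc dominating $u$ in its component. Opening arcs are symmetric.

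For polynomially bounded weights, a minimum cut and a Gomory–Hu tree can each be computed deterministically in $m^{1+o(1)}$ time (van den Brand et al. 2023; Abboud et al. 2025, Theorem 1.1). Both take polynomial time in general. The remaining steps take near-linear time. □

In *tracing*, each executed probe appends its name to a log. The log and the last node must determine the sequence of desired points visited.

**Corollary 1.** *Under Assumptions 2 and 3 alone, tracing $k$ desired nodes has a polynomial-time $(2H_k+4)$-approximation. For tracing the entire run, the complement of a maximum spanning tree is an $(H_m+2)$-approximation.*

**Proof.** For the first claim, split each desired node other than $s$ into a desired arc, sending all entering arcs to its tail. For the second, declare all arcs desired.

The indicator of a valid plan is distinguishing. Indeed, two unprobed paths with the same ends extend to runs with the same log, so they use each desired arc equally often.

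Conversely, every bridging set is a valid plan. The log divides a run into unprobed paths with known ends. Each crosses a bridge at most once, and its ends determine which bridges it crosses and in what order.

Now apply Theorem 2 and Lemma 5, whose proof holds in any graph. If all arcs are desired, the bridging sets are the complements of forests, and a maximum spanning tree gives the cheapest one. □

## 4. Limits of Approximation

### 4.1. Hardness Under All Three Assumptions

A *penalty multicut* instance is an acyclic digraph $\Gamma$ with positive integer arc costs and *demand arcs* $(a_j,b_j)$. No arc enters $a_j$, and none leaves $b_j$. A solution is a set of arcs that, for each $j$, contains the demand arc or meets every other $a_j$–$b_j$ path.

**Lemma 6.** *Let $\Gamma$ have $\mu\ge2$ arcs, total cost $M$ and optimum $Z$. For any integer $L\ge1$, one can construct in time $\mu^{O(L)}\operatorname{poly}(\log M)$ an acyclic instance satisfying Assumptions 1–3 with*
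$$Z\le\frac{\mathrm{OPT}}{L\mu^L}\le Z+\frac{2M}{L}.$$

**Proof.** Discard isolated nodes and identify the arcs of $\Gamma$ with $\mathbb Z_\mu$. Take a copy of $\Gamma$ for each $(i,z)\in\{1,\dots,L\}\times\mathbb Z_\mu^L$.

For every arc $e=(u,v)$ and every $z$, create a path from $s$ to a single exit $t$, called a *lane*. It enters copy $(1,z)$ at $u$ and traverses $e$. From $v$ in copy $(i,z')$ with $i<L$, it follows a new *link* to $u$ in layer $i+1$, adding $e$ to coordinate $i$ of $z'$, and traverses $e$ again. After layer $L$, it goes to $t$. All its arcs cost $c_e$.

Each arc lies on exactly one lane, so the costs form a profile. Parallel arcs at $s$ or $t$ may be merged. Subdivide every copy of a demand arc by a desired node.

A coverage set must induce a solution in each copy. Otherwise a common prefix and suffix give two runs that it cannot distinguish. This proves the lower bound.

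For the upper bound, probe an optimal solution in each copy and the first and last arcs of every lane. The ends of an unprobed path determine its links, since only the link leaving layer $i$ changes coordinate $i$. They therefore determine its ends within each copy, and hence its desired nodes. In an acyclic graph, two runs with the same probes meet them in the same order. So this is a coverage set. □

We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998, Raz 1998). For $g\ge2$, a 3SAT formula of size $n_0$ can be transformed in time $n_0^{O(\log g)}$ into a system of constraints, each on two distinct variables. The alphabet $\Sigma$ satisfies $g\le|\Sigma|\le g^{O(1)}$, and each constraint accepts some pair of labels. If the formula is satisfiable, so is the system. Otherwise no assignment satisfies more than a fraction $1/(64g^2)$ of the constraints.

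**Lemma 7.** *A randomized reduction running in time $n_0^{g^{O(1)}}$ produces a penalty multicut instance and a number $Z_0$ with $M\le g^{O(1)}Z_0$. If the formula is satisfiable, then $Z\le Z_0$. Otherwise $Z\ge gZ_0/2$ with probability at least $0.9$.*

**Proof.** *Construction.* Let there be $m_0$ constraints. Put $R=|\Sigma|^2$ and $\Lambda=32R$. For each variable $v$ and label $a$, create $\beta\deg(v)$ *tokens* of type $(v,a)$, where $\beta$ is chosen below. There are $N=2\beta|\Sigma|m_0$ tokens.

Draw $16N$ demands independently. Each chooses a uniformly random constraint, say on $(u,v)$. For every accepted pair $(a,b)$, it chooses independent uniform tokens of types $(u,a)$ and $(v,b)$. These two tokens form a *level*. Order the at most $R$ levels of each demand arbitrarily.

Discard every demand on a cycle of length at most $2\Lambda$ in the token–demand incidence multigraph, including cycles of length 2. The expected number of cycles through exactly $i$ demands is at most
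$$(16N)^i(2R)^{2i}\beta^{-i}=(128R^2|\Sigma|m_0)^i,$$
which does not depend on $\beta$. By Markov's inequality, some $\beta=(Rm_0)^{O(\Lambda)}$ ensures that at most $2N$ demands are discarded, with probability at least $0.95$.

For each token $y$ and time $i\in\{1,\dots,\Lambda\}$, create a *token arc* $y^i$ of cost 1. Each retained demand $j$ gets a demand arc $(a_j,b_j)$ of cost $\Lambda$ and the following *connectors* of cost 1:

- from $a_j$ to the tail of every token arc of its first level;
- from the head of $y^i$ to the tail of $\tilde y^{\,i'}$, whenever $i<i'$ and $\tilde y$ is in the level of $j$ following that of $y$;
- from the head of every token arc of its last level to $b_j$.

This graph is acyclic. With $Z_0=\Lambda N/|\Sigma|$, its total cost is $O(NR\Lambda^2)\le g^{O(1)}Z_0$.

*Completeness.* Cut all token arcs whose types agree with a satisfying assignment, at cost $Z_0$. An $a_j$–$b_j$ path through token arcs visits at most $\Lambda$ of them. It defines a closed walk from $j$ of length at most $2\Lambda$ in the incidence graph, and the edges of this walk form a tree. Whenever the walk leaves $j$ through a token, it must therefore return through the same token. Consequently the path visits every level of $j$. One of these levels is entirely cut.

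*Soundness.* A set $X$ of tokens *blocks* a demand if it contains one of its levels. Fix $X$ with $|X|\le gN/|\Sigma|$. Let $p_{v,a}$ be the fraction of the tokens of type $(v,a)$ in $X$, and put $p_v=\sum_ap_{v,a}$.

The mean of $p_u+p_v$ over the constraints is at most $2g$. So at least three quarters of the constraints have $p_up_v\le16g^2$. A demand on $(u,v)$ is blocked with probability at most $\sum p_{u,a}p_{v,b}$, summed over accepted pairs. Compare this with the random assignment that gives $v$ label $a$ with probability $p_{v,a}/p_v$, and any label if $p_v=0$. It follows that a random demand is blocked with probability at most
$$\frac14+\frac{16g^2}{64g^2}=\frac12.$$

By Hoeffding's inequality, $X$ blocks more than $12N$ demands with probability at most $e^{-2N}$. Take a union bound over the at most $2^N$ sets $X$. With probability at least $0.9$, every such set leaves at least $2N$ retained demands unblocked.

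Suppose now that a solution costs less than $gZ_0/2$. Replace each connector in it by an adjacent token arc. At least half of the times have at most $gN/|\Sigma|$ cut tokens. There are thus at least $\Lambda N$ pairs consisting of a demand and a time at which it is unblocked.

Demands unblocked at fewer than $R$ times account for at most $16NR=\Lambda N/2$ of these pairs. So at least $N/2$ demands are unblocked at $R$ or more times. Each has a surviving path, which passes its $i$th level at the $i$th such time. Their demand arcs must all be cut, at cost at least $\Lambda N/2\ge gZ_0/2$. This is a contradiction. □

**Theorem 4.** *Consider acyclic instances satisfying Assumptions 1–3. No polynomial-time algorithm has a constant ratio unless* NP $\subseteq$ BPP. *For some $\gamma>0$, none has ratio $O((\log n)^\gamma)$ unless* NP $\subseteq$ BPTIME$(2^{\operatorname{polylog}n})$.

**Proof.** Apply Lemma 6 to the instance of Lemma 7, with $L=\lceil2M/Z_0\rceil\le g^{O(1)}$. The normalized optimum is at most $2Z_0$ in one case and at least $gZ_0/2$ in the other. The gap is $g/4$, and $\log n\le g^{O(1)}\log n_0$. Take $g$ to be a large constant for the first claim, and $g=\lceil\log n_0\rceil$ for the second. □

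Since $k\le n$, the second claim also excludes ratio $O((\log k)^\gamma)$.

### 4.2. Hardness When an Assumption Is Dropped

Directed multicut asks for the fewest arcs that separate given pairs $(s_j,t_j)$. Chuzhoy and Khanna (2009) proved that, even on acyclic graphs, it has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation for any fixed $\varepsilon>0$, unless NP $\subseteq$ ZPP.

**Theorem 5.** *The same hardness holds for customized coverage probing in each of these settings:*

*(a) acyclic graphs with arc probes and arbitrary costs;*

*(b) acyclic graphs with frequency costs, where all nodes but no arcs may be probed;*

*(c) irreducible graphs with arc probes and frequency costs.*

**Proof.** Take an acyclic multicut instance with $\mu$ arcs and optimum $Z\ge1$. Form $\Gamma$ by giving these arcs cost 1 and adding new nodes $a_j,b_j$, with arcs $(a_j,s_j)$ and $(t_j,b_j)$ of cost $\mu+1$. In each construction the nodes $d_j$ are desired, and $t$ is the only exit.

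Zero costs are used for convenience. To remove them, scale by a sufficiently large polynomial and add one unit-weight run through each arc. This changes the scaled optimum by at most a factor 2.

**(a)** Add paths $\langle a_j,d_j,b_j\rangle$ with arc costs $\mu+1$. Add zero-cost arcs from $s$ to every node of $\Gamma$ and from every such node to $t$. For each $j$, a coverage set must meet the path through $d_j$ or every other $a_j$–$b_j$ path. Conversely, a multicut together with the zero-cost arcs is a coverage set. So $\mathrm{OPT}=Z$.

**(b)** Make a node for each original arc $e$, lying on a path $\langle s,e,t\rangle$ of frequency 1. Add the following arcs with frequency zero:

- $(e,e')$ when the head of $e$ is the tail of $e'$;
- $(a_j,e)$ when $e$ leaves $s_j$, and $(e,b_j)$ when $e$ enters $t_j$;
- the arcs of $\langle s,a_j,d_j,b_j,t\rangle$.

Take $L$ copies sharing $s$ and $t$. For each $j$, add an $s$–$t$ path of frequency $\mu+1$ through the $L$ copies of $d_j$ in order. As in (a), each copy forces cost at least $Z$.

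Probe a minimum multicut in each copy, all nodes $a_j,b_j$, and the first and last copies of each $d_j$. A run through desired nodes visits an interval of copies of one $d_j$. Among such runs, the probes determine $j$ and the interval. A run with the same probes and no desired node would go from $a_j$ to $b_j$ within one copy while avoiding the multicut, which is impossible. Thus $LZ\le\mathrm{OPT}\le LZ+\operatorname{poly}(\mu)$.

**(c)** Take copies of $\Gamma$ indexed by $(y,z)\in\{1,\dots,L\}^2$. For each arc $e$ and each $z$, add an *ordinary lane* of frequency $c_e$ from $s$ to $t$, using $e$ in copies $(1,z),\dots,(L,z)$. For each $j$ and $y$, add a *desired lane* of frequency $\mu+1$, using new nodes $a'_j,d_j,b'_j$ in each of the copies $(y,1),\dots,(y,L)$.

In every copy, join $a_j$ with $a'_j$, and $b_j$ with $b'_j$, by zero-cost arcs in both directions. These two-node cycles are the only nontrivial strong components, and each has two entries.

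A run may traverse both cycles of a pair completely and pass between them either through $d_j$ or through $\Gamma$. Probes on the cycles do not distinguish these choices. Each copy therefore forces cost at least $Z$.

Probe a minimum multicut in each copy, all zero-cost arcs, and the first and last arcs of every lane. Define the *events* of a run to be its first arc, its last arc, and the two-node cycles in which it uses an arc. Runs with the same probes have the same events in the same order. Between consecutive events, a run stays on one desired lane or stays within the ordinary lanes.

Suppose one run follows a desired lane between two events while another, with the same probes, uses ordinary lanes. Both events must then be cycles. Desired lanes preserve $y$ and ordinary lanes preserve $z$, so the cycles belong to one pair $a_j,b_j$ in one copy. The second run meets a multicut probe between them. By the acyclic order of components, the first run cannot meet this probe elsewhere, a contradiction. Hence $L^2Z\le\mathrm{OPT}\le L^2Z+L\operatorname{poly}(\mu)$.

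In (b) and (c), a polynomially large $L$ makes the bounds agree within a factor 2. In all cases, a coverage set yields a multicut from its cheapest copy. □

### 4.3. Discussion and Practical Implications

Algorithm 1 needs neither a separation routine nor an integer programming solver. Goto-free structured programs have bounded treewidth (Thorup 1998), so its ratio is constant on their reducible CFGs. Example 1 shows that its logarithmic ratio is tight on general acyclic graphs, up to a constant factor.

Restricting the instrumentable nodes can only raise the optimum. The cost guarantee therefore also holds against the best plan on any restricted set of blocks, although our plan may place probes outside that set. The cost model ignores any extra jump needed to split an arc. We have not evaluated the algorithm experimentally.

## 5. Conclusion

For reducible CFGs with arc probes and frequency costs, customized coverage has a logarithmic approximation, computable in almost-linear time for polynomially bounded costs. Under the complexity assumptions of Section 4, the best possible ratio is $(\log k)^{\Theta(1)}$, and it exceeds every power of $\log n$ once any of the three assumptions is removed. The exact exponent remains open, as does the existence of a constant ratio for planar CFGs under the same assumptions.
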